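# Logarithmic Smoothing and the Equivalence of Off-Policy Learning and Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for pessimistic off-policy learning combine the coverage of a comparator with the complexity of a policy class. We identify the second quantity: it is the difficulty of *imitating* the policies from demonstrations. We first show that the Logarithmic Smoothing (LS) bound holds over any class of stochastic policies, with unchanged constants, once $\ln|\Pi|$ is replaced by the log-loss regret of the class on about $\lambda n$ demonstrations. This penalty is essentially necessary for every class. We then turn any imitation algorithm into an off-policy learner with no tuning parameter. If the algorithm clones a policy with squared Hellinger error $d/m$ from $m$ demonstrations, and that policy has importance weights at most $C$, our learner competes with it at the rate $\sqrt{Cd\ln C/n}$. This rate is optimal up to a universal constant, and it holds for unknown, non-Markovian dynamics. Finally, we prove a converse against all learners, including improper ones. A covered class of stochastic contextual bandit policies can be learned from logs if and only if it can be imitated, with polynomially related sample sizes and no dependence on the number of actions.

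## 1 Introduction

A decision system in production leaves a log of contexts, actions, propensities and costs. Off-policy evaluation (OPE) uses this log to estimate the risk of a policy that was never deployed. Off-policy learning (OPL) uses it to search a large class of policies for a good one. In recommendation and text generation, the action set is huge and the policies are stochastic, so useful guarantees must not grow with the number of actions.

The standard approach is pessimism, which minimizes an upper confidence bound on the risk [1, 2, 3]. Sakhi et al. [4] optimized such bounds over a family of importance weighting estimators and obtained Logarithmic Smoothing (LS). Over a finite class $\Pi$, its suboptimality against a policy $\pi$ is of order
$$\lambda\mathcal S_\lambda(\pi)+\frac{\ln|\Pi|}{\lambda n},$$
where $\mathcal S_\lambda(\pi)$ measures how well the log covers $\pi$. The coverage term has since been refined, and the tuning of $\lambda$ removed [5].

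Much less is known about what should replace $\ln|\Pi|$. The Natarajan dimension handles deterministic policies, with logarithmic factors in the number of actions [3]. Covering arguments bring problem-dependent constants, which led Sakhi et al. [4] to a PAC-Bayesian analysis, following [6, 7]. That analysis linearizes the estimator, which is costly in large action spaces. For a uniform behavior policy on $K$ actions, the linearized coverage term of the behavior policy itself can be $K/(1+\lambda K)$, while $\mathcal S_\lambda\le1$. None of these tools says which classes of stochastic policies can be learned.

Our starting point is that the exponential of the LS estimator is a likelihood ratio. It compares the real log with one in which about $\lambda n$ demonstrations of the target policy were generated and the rewarded ones were inserted. This links OPL to imitation, and we prove three results about the link.

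- **The complexity of LS is a code length.** The LS bound holds over any class, with a penalty given by the Shtarkov sum of its demonstrations (Theorem 1). Every valid penalty is essentially of this form (Theorem 2).
- **Imitation implies OPL, at the optimal rate.** Every imitation algorithm yields a learner that competes with every covered policy the algorithm can clone (Theorem 5). No policy class, value function or model is needed.
- **OPL implies imitation.** If any learner competes with a covered class, then that class can be imitated (Theorems 8 and 9).

Section 2 fixes the notation. Section 3 treats the evaluation of a whole class, Section 4 treats learning, and Section 5 concludes. All proofs are in the appendix.

## 2 Setting and background

**Offline episodic problem.** A trajectory is $z=(x_1,a_1,\dots,x_H,a_H)$, with states in a standard Borel space and actions in $[K]$. Each state is drawn from an arbitrary kernel given the whole past. We call these kernels the *dynamics*. A policy may also depend on the whole past, and we write
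$$\pi(z)=\prod_{h=1}^H\pi(a_h\mid x_1,a_1,\dots,x_h).$$
The law of $z$ under $\pi$ is $\pi(z)\mu(dz)$, where the finite measure $\mu$ depends only on the dynamics. Drawing a policy at random at the start of an episode gives another policy, whose density is the corresponding mixture. The case $H=1$ is the contextual bandit.

An episode ends with a cost $c\in[-1,0]$, drawn given $z$. Let $r(z)=-\mathbb E[c\mid z]$. The value and the risk of $\pi$ are
$$V(\pi)=\int\pi r\,d\mu,\qquad R(\pi)=-V(\pi).$$
The log contains $n$ independent episodes $(z_i,c_i)$ of a behavior policy $\pi_0$, with their propensities $\pi_0(z_i)$. We write $r_i=-c_i$, $w_\pi=\pi/\pi_0$, and $\mathbb E_0$ for the expectation over one logged episode. A policy is *$C$-covered* if $\pi(z)\le C\pi_0(z)$ for all $z$. Logging is *adaptive* if the behavior policy may depend on earlier episodes; each weight then uses the propensity of its own round.

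Classes are taken countable to avoid measurability questions. Continuously parameterized classes are handled through a dense subset.

**Logarithmic Smoothing.** For $\lambda>0$, the quantities introduced in [4] are
$$\hat R^\lambda_n(\pi)=-\frac1{\lambda n}\sum_{i=1}^n\ln\big(1+\lambda w_\pi(z_i)r_i\big),\qquad \psi_\lambda(x)=\frac{1-e^{-\lambda x}}\lambda\le x,\qquad \mathcal S_\lambda(\pi)=\mathbb E_0\Big[\frac{w_\pi^2c^2}{1-\lambda w_\pi c}\Big].$$

**Imitation.** A *demonstration* of $\pi$ is a trajectory of $\pi$, without its cost. An imitation algorithm, possibly randomized, maps $j$ independent demonstrations to a policy $q_j$. As in [8], we measure its error on trajectories:
$$e_j(\pi)=\mathbb E\,\mathrm{Hel}^2(\pi,q_j),\qquad \mathrm{Hel}^2(\pi,q)=\int(\sqrt\pi-\sqrt q)^2d\mu\le2.$$
We also write $\mathrm{TV}(\pi,q)=\frac12\int|\pi-q|\,d\mu$. The letter $A$ denotes a universal constant, which may change between statements.

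## 3 Pessimistic off-policy evaluation of a whole class

### 3.1 Preliminaries and a unified risk bound

For weights $b:\Pi\to[0,\infty)$, the Shtarkov sum of $m$ demonstrations is
$$\mathrm{Sh}_m(b)=\int\sup_{\pi\in\Pi}\ b(\pi)\prod_{j=1}^m\pi(z_j)\ \mu(dz_1)\cdots\mu(dz_m),\qquad \mathrm{Sh}_0(b)=\sup_\pi b(\pi).$$
The number $\ln\mathrm{Sh}_m(1)$ is the minimax regret of coding $m$ demonstrations as well as the best policy in $\Pi$ [9]. It involves neither the costs nor $\pi_0$.

Let $N_k$ be a sum of $k$ independent geometric variables with law $\mathbb P(G=m)=\lambda^m/(1+\lambda)^{m+1}$, $m\ge0$. Thus $\mathbb EN_n=\lambda n$. We consider penalties $\mathrm{pen}:\Pi\to[0,\infty)$ that satisfy the Kraft-type condition
$$\mathbb E\big[\mathrm{Sh}_{N_n}(e^{-\mathrm{pen}})\big]\le1.\tag{K}$$

**Theorem 1 (Risk bound over an arbitrary class).** *Let $\lambda>0$, $\delta\in(0,1]$, and let $\mathrm{pen}$ satisfy (K). Then, even under adaptive logging, with probability at least $1-\delta$,*
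$$\forall\pi\in\Pi,\qquad R(\pi)\le\psi_\lambda\Big(\hat R_n^\lambda(\pi)+\frac{\mathrm{pen}(\pi)+\ln(1/\delta)}{\lambda n}\Big).\tag{1}$$
*In particular, one may take the constant penalty $\mathcal C(\Pi)=\ln\mathbb E[\mathrm{Sh}_{N_n}(1)]$.*

The proof is in Appendix D.1. For a single policy, (1) is the bound of [4], and for a finite class $\mathcal C(\Pi)\le\ln|\Pi|$. In general, uniformity costs no multiplicative constant, no discretization and no lower bound on the propensities. The complexity is evaluated at about $\lambda n$ demonstrations, which is of order $\sqrt n$ for the usual choice of $\lambda$.

### 3.2 Tightness of the penalty

Say that $\Pi$ *has an idle action* if some action is never played at the first step by its policies. Every class has one after an action is appended to $[K]$, and doing so leaves its Shtarkov sums unchanged.

**Theorem 2 (Valid penalties are code lengths).** *Fix the dynamics and a class $\Pi$ with an idle action.*

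*(a) Suppose that $\mathrm{pen}\ge0$ makes (1) valid for all $\delta$, all $\pi_0$ and all cost distributions. Then, for $M\sim\mathrm{Bin}(n,\lambda/(1+\lambda))$,*
$$\mathbb E\big[\mathrm{Sh}_M(e^{-\mathrm{pen}})\big]\le(n+1)(1+nH\ln K).$$

*(b) For bounded $b$, $\kappa\in(0,1)$ and $M\sim\mathrm{Bin}(n,\kappa)$,*
$$\sup_{\pi_0,\ \mathrm{costs}}\ \mathbb E\Big[\sup_{\pi\in\Pi}b(\pi)\prod_{i=1}^n\Big(1+\kappa\big(w_\pi(z_i)r_i-V(\pi)\big)\Big)\Big]=\mathbb E\big[\mathrm{Sh}_M(b)\big].$$

The necessary condition in (a) differs from (K) in two ways. The number of demonstrations is binomial with mean $\lambda n/(1+\lambda)$, and the penalty is shifted by a logarithm. Part (b) concerns the centered form of LS used in betting methods [5, 10], for which there is no gap at all. See Appendix D.2.

Condition (K) can be checked without knowing the dynamics, because every regret bound for the log loss bounds a Shtarkov sum.

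**Corollary 3 (Two certificates for the nonlinear estimator).** *The bound (1) holds in the following cases.*

*(a) $\Pi$ is the set of mixtures of $p\le n/2$ given policies, and $\mathrm{pen}=p\ln(1+\lambda n/p)+2p$.*

*(b) $H=1$, $\pi_\theta(a|x)\propto\pi_{\rm ref}(a|x)e^{\langle\theta,\phi(x,a)\rangle}$ with $\|\phi\|\le1$, $\lambda\le1/2$, $\eta\in(0,1/4]$, and $\mathrm{pen}(\theta)=\|\theta\|^2/(2\eta)+4\eta\lambda n$.*

In (a), minimizing the bound is a convex problem. In (b), the bound is LS with weight decay. It certifies the trained parameter itself, and it depends on neither $K$ nor the dimension. See Appendix D.3.

## 4 Off-policy learning

### 4.1 Minimizing the bound

**Proposition 4 (Suboptimality of penalized LS).** *Let $\mathrm{pen}$ satisfy (K), and let $\hat\pi$ minimize $\hat R^\lambda_n+\mathrm{pen}/(\lambda n)$ over $\Pi$. Fix $\pi\in\Pi$ that vanishes wherever $\pi_0$ does. With probability at least $1-\delta$,*
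$$R(\hat\pi)-R(\pi)\le\lambda\mathcal S_\lambda(\pi)+\frac{\mathrm{pen}(\pi)+2\ln(2/\delta)}{\lambda n}.$$

This is the finite-class guarantee of [4], now for every class and without linearization. See Appendix E.1.

### 4.2 From imitation to off-policy learning

Condition (K) asks for a code that works on every sequence and for every policy in a class. The next result asks for much less. It only needs an algorithm that clones the comparator, on average, under the true dynamics.

**Theorem 5 (Reduction to imitation).** *For every imitation algorithm and every $n\ge2$, there is an off-policy learner $\hat\pi$ with the following property. For all dynamics, costs and behavior policies, all $C\ge2$ and $d\ge1$, and every $C$-covered policy $\pi$ such that*
$$e_j(\pi)\le\frac d{j+1}\qquad\text{for }0\le j\le n/C,\tag{2}$$
*we have*
$$\mathbb E\,R(\hat\pi)-R(\pi)\le A\sqrt{\frac{C\,d\ln C}{n}}.$$
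*The learner uses only the log and calls to the algorithm. It is not given $C$ or $d$, and it returns a mixture of outputs of the algorithm.*

The comparator need not be optimal, and nothing is assumed about the costs or about other policies. The bound has no logarithm of $n$, and it depends on $H$ and $K$ only through $C$ and $d$.

The learner scans half of the log, accepts episodes according to their weight under its current policy, and retrains on the accepted ones. This self-training process defines a prior over runs. In one random run, which the learner cannot generate, the accepted episodes are true demonstrations of $\pi$. The divergence of that run from the prior is controlled by the errors $e_j(\pi)$. The other half of the log then selects among runs, by applying LS to the increments of the policy at doubling sample sizes. See Appendix E.2.

**Proposition 6 (The rate is optimal).** *Let $C\ge4$ and $d\ge1$ be integers, and let $n\ge Cd\ln C$. There is a contextual bandit problem in which every deterministic policy is $C$-covered, one algorithm satisfies (2) with $2d$ for all of them, and every learner has expected suboptimality at least $\frac1{16}\sqrt{Cd\ln C/n}$ for some costs.*

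As an application, let $\phi$ map histories and actions to $\mathbb R^p$. A *linear policy* plays the action that maximizes $\langle\theta,\phi\rangle$, assumed unique.

**Corollary 7 (Linear policies).** *One learner has expected suboptimality at most $A\sqrt{Cp\ln C/n}$ against every $C$-covered linear policy, for every $C\ge2$, horizon, action set and dynamics.*

No norm bound or margin is required. Both statements are proved in Appendix E.3.

### 4.3 From off-policy learning to imitation

The usual lower bounds argue that a learner with a good value must have identified a good policy. That argument fails for stochastic policies in large action spaces. With a single context and binary costs, replaying one rewarded action earns $\mathbb E_0[r^2]/\mathbb E_0[r]\ge V(\pi_0)$ on average, however large the class is. An improper learner can therefore improve on $\pi_0$ while knowing almost nothing about the best policy. The next result shows that such shortcuts cannot compete with a class of very large entropy.

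**Theorem 8 (Converse for all learners).** *Fix the dynamics, $\pi_0$, and a class $\Pi$ of $C$-covered policies. Let $\varepsilon\in(0,1]$. Consider a learner that uses $n$ episodes, may know the dynamics and $\pi_0$, and may return any policy. Suppose that, for all costs with values in $\{-1,0\}$,*
$$\mathbb E\,R(\hat\pi)-\inf_{\pi\in\Pi}R(\pi)<\frac{\varepsilon^8}{96\,C^4}.$$
*Then every subset of $\Pi$ with pairwise TV distances at least $\varepsilon$ has fewer than $2^T$ elements, where $T=\lceil1500\,n^2C^4/\varepsilon^8\rceil$.*

The proof, in Appendix E.4, hides two policies. A trajectory is rewarded for resembling either one and penalized for resembling both. Each hidden policy does well. To match them, the learner would have to favor one without favoring the other, and a maximal correlation bound shows that the log does not let it separate them.

We can now state the equivalence. Let $\mathfrak M$ be either a single dynamics of any horizon, or the set of all context distributions with $H=1$. Define:

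- $n_{\rm off}(\varepsilon)\ge1$, the smallest log size at which some learner has expected suboptimality at most $\varepsilon$ against $\Pi$, for all dynamics in $\mathfrak M$ and all costs;
- $n_{\rm imit}(\varepsilon)\ge1$, the smallest $m$ at which some algorithm has $e_m(\pi)\le\varepsilon$, for all dynamics in $\mathfrak M$ and all $\pi\in\Pi$;
- $D(\varepsilon)$, the supremum over $\mathfrak M$ of the logarithm of the largest size of an $\varepsilon$-separated subset of $\Pi$ in TV.

**Theorem 9 (Equivalence).** *Fix $\pi_0$, let $C\ge2$, and let $\Pi$ be a class of $C$-covered policies. For $\varepsilon,\gamma\in(0,1)$ with $8\gamma(2+\ln(C/\gamma))\le\varepsilon$,*
$$n_{\rm off}(\varepsilon)\le\frac{AC\ln C}{\varepsilon^2}\,n_{\rm imit}\Big(\frac{\varepsilon^2}{A\ln C}\Big),\qquad n_{\rm imit}(\varepsilon)\le1+\frac{2D(\gamma)}\varepsilon,\qquad D(\varepsilon)\le\frac{AC^4}{\varepsilon^8}\,n_{\rm off}\Big(\frac{\varepsilon^8}{100C^4}\Big)^2.$$
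*Hence $\Pi$ is learnable from logs if and only if it can be imitated, if and only if $D(\varepsilon)<\infty$ for all $\varepsilon>0$.*

A pessimistic learner only has to compete with the covered members of a class. Theorem 9, applied to those members, therefore decides when pessimistic learning is possible. See Appendix E.5.

## 5 Conclusion

Once coverage is paid for, the remaining statistical difficulty of off-policy learning is that of imitation. For the LS bound, this takes the form of a nearly exact Kraft inequality. For general learners, it takes the form of a reduction with an optimal rate and a polynomial converse. Two questions remain: whether the square in Theorem 8 can be lowered, and for which imitation algorithms the reduction can be made efficient.

## A Limitations

Coverage is measured on whole trajectories, so $C$ can be exponential in $H$. The learner of Theorem 5 takes exponential time as written, and its guarantee is in expectation. The converse loses a square and polynomial factors in $C/\varepsilon$, and we do not claim that these exponents are sharp. For unknown dynamics with $H>1$, we prove that imitation implies OPL, but not the reverse.

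## B Extended related work

**Complexity measures.** Grünwald and Mehta [11] express exponential moments of suprema as Shtarkov integrals of a tilted family, which depends on the data distribution. Theorem 1 bounds that integral by one that depends on neither $\pi_0$ nor the costs. The mechanism is the data processing inequality for Shtarkov sums, known in the study of maximal leakage [12]. For deterministic bandit policies, $\ln\mathrm{Sh}_m(1)$ is the annealed Vapnik–Chervonenkis entropy, and the unrewarded demonstrations act like a shadow sample [13].

**Reductions.** For classification, agnostic learning reduces to realizable learning by enumerating labelings [14] or by sample compression [15]. Theorem 5 is in this spirit, but it treats stochastic sequential policies and bandit feedback, one comparator at a time. Its construction draws on rejection sampling from logs [16], predictive resampling [17] and PAC-Bayesian chaining [18]. The link with imitation in [19] is a different one, which concerns logs collected by a nearly optimal policy.

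**Lower bounds.** Metric entropy characterizes classification under a fixed distribution [20]. Proposition 6 is a standard Fano argument, whose one-context form is known [21]. Theorem 8 combines the two-policy construction with two existing tools, the pinning argument [22, 23] and Witsenhausen's theorem [24]. The step from entropy to imitation adapts [25].

## C Useful lemmas

We use the standard inequalities $\mathrm{TV}\le\mathrm{Hel}$ and $\mathrm{Hel}^2\le\min(2\,\mathrm{TV},\mathrm{KL})$, and the change of measure inequality
$$\mathbb E_Q[g]\le\mathrm{KL}(Q\|P)+\ln\mathbb E_P[e^g].\tag{3}$$
We write $\mathrm{kl}$ for the divergence between Bernoulli laws. The following comparison is classical.

**Lemma 10.** *Let $u\ge0$, $v>0$ and $B\ge1$, with $u\le Bv$. Then*
$$u\ln(u/v)-u+v\le(2+\ln B)(\sqrt u-\sqrt v)^2.$$
*If also $u,v\le1/2$, then $\mathrm{kl}(u,v)\le2(2+\ln B)(\sqrt u-\sqrt v)^2$.*

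*Proof.* The case $u=0$ follows by continuity, so let $s=\sqrt{u/v}>0$. For $s\ge1$, the first claim with $B=s^2$ reads
$$\frac{(3s-1)(s-1)}{2(2s-1)}-\ln s\ge0.$$
The left side vanishes at $s=1$ and has derivative $\frac{(s-1)^2(3s-1)}{s(2s-1)^2}\ge0$. For $s\le1$, the claim with $B=1$ reads $\frac{(3s-1)(s-1)}{2s^2}-\ln s\ge0$. This expression vanishes at $s=1$ and has derivative $-(s-1)^2/s^3\le0$. Finally, for $u,v\le1/2$,
$$\mathrm{kl}(u,v)=\int_v^u\frac{u-t}{t(1-t)}dt\le2\int_v^u\frac{u-t}t\,dt=2\big(u\ln(u/v)-u+v\big).\qquad\square$$

**Lemma 11 (Witsenhausen [24]).** *Let $(b_i,b_i')_{i\le n}$ be independent pairs of $\{0,1\}$-valued variables with $|\mathrm{Cov}(b_i,b_i')|\le\rho\sqrt{\mathrm{Var}(b_i)\mathrm{Var}(b_i')}$. Then, for all real functions $F$ and $G$,*
$$|\mathrm{Cov}(F(b),G(b'))|\le\rho\sqrt{\mathrm{Var}F(b)\,\mathrm{Var}G(b')}.$$

## D Proofs of OPE

### D.1 Proof of the unified risk bound (Theorem 1)

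Let
$$E_t(\pi)=\prod_{i=1}^t\frac{1+\lambda w_\pi(z_i)r_i}{1+\lambda V(\pi)}.$$
Since $\psi_\lambda$ is increasing and $\psi_\lambda\big(-\lambda^{-1}\ln(1+\lambda V)\big)=-V$, inequality (1) for $\pi$ is equivalent to
$$e^{-\mathrm{pen}(\pi)}E_n(\pi)\le1/\delta.\tag{4}$$

Set $\Phi_k(b)=\mathbb E[\mathrm{Sh}_{N_k}(b)]$, so that $\Phi_0(b)=\sup b$. Write $b_z$ for the function $\pi\mapsto b(\pi)\pi(z)$. We use three properties.

1. $\Phi_k$ is monotone, positively homogeneous and subadditive. By Tonelli's theorem, subadditivity extends to integrals.
2. $\Phi_{k-1}\le\Phi_k$. Indeed, $\int b_z\,d\mu=b$, so $\mathrm{Sh}_{m+1}(b)=\int\mathrm{Sh}_m(b_z)\,d\mu\ge\mathrm{Sh}_m(b)$.
3. $(1+\lambda)\Phi_k(b)=\Phi_{k-1}(b)+\lambda\int\Phi_k(b_z)\,d\mu$. Indeed, the law of $N_k$ is the mixture of those of $N_{k-1}$ and $1+N_k$, with weights $1/(1+\lambda)$ and $\lambda/(1+\lambda)$.

Take $b$ with $\Phi_k(b)<\infty$, and put $b'=b/(1+\lambda V)\le b$. Then
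$$(1+\lambda)b'=b+\lambda b'(1-V)=b+\lambda\int(1-r(z))\,b'_z\,d\mu.$$
By property 1,
$$(1+\lambda)\Phi_k(b')\le\Phi_k(b)+\lambda\int(1-r)\,\Phi_k(b'_z)\,d\mu.$$
Expand the left side by property 3. All terms are finite, so we can rearrange:
$$\Phi_{k-1}(b')+\lambda\int r\,\Phi_k(b_z')\,d\mu\le\Phi_k(b).\tag{5}$$

Now let $(z_i,c_i)$ be an episode of any behavior policy. Properties 1 and 2, followed by (5), give
$$\mathbb E\,\Phi_{k-1}\Big(b'+\frac{\lambda r_i}{\pi_0(z_i)}b'_{z_i}\Big)\le\Phi_{k-1}(b')+\lambda\int_{\pi_0>0}r\,\Phi_{k-1}(b'_z)\,d\mu\le\Phi_k(b).$$
Apply this conditionally on the past, with $b=e^{-\mathrm{pen}}E_{i-1}$ and $k=n-i+1$. It shows that $\Phi_{n-i}(e^{-\mathrm{pen}}E_i)$ is a supermartingale. Hence
$$\mathbb E\sup_\pi e^{-\mathrm{pen}(\pi)}E_n(\pi)\le\Phi_n(e^{-\mathrm{pen}})\le1,$$
and Markov's inequality gives (4) for all $\pi$ at once. $\square$

### D.2 Proof of tightness (Theorem 2)

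Call a trajectory *active* if its first action is not the idle one. Give cost $-1$ to active trajectories and $0$ to the others, so that $V=1$ on $\Pi$. Let $U=(K-1)K^{H-1}$. Let $\pi_0$ start with the idle action with probability $1-\epsilon$, and act uniformly otherwise. Active trajectories then have propensity $\epsilon/U$.

Exactly $m$ episodes are active with probability $\binom nm\epsilon^m(1-\epsilon)^{n-m}$. Given this event, call their trajectories $z_1,\dots,z_m$ and set
$$\Lambda_m=U^m\sup_\pi b(\pi)\prod_{j\le m}\pi(z_j).$$
The conditional law of $\Lambda_m$ does not depend on $\epsilon$, and its mean is $\mathrm{Sh}_m(b)$.

**(a)** Take $b=e^{-\mathrm{pen}}\le1$. By (4), validity means that $\mathbb P(\sup bE_n>s)\le1/s$ for all $s>0$. On the event above,
$$\sup bE_n\ge(1+\lambda)^{-n}(\lambda/\epsilon)^m\Lambda_m.$$
Take $s=t(1+\lambda)^{-n}(\lambda/\epsilon)^m$ and let $\epsilon\to0$. With $p_m=\binom nm\lambda^m(1+\lambda)^{-n}$, we obtain $p_m\mathbb P(\Lambda_m>t)\le1/t$.

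Thus $Y=p_m\Lambda_m$ satisfies $\mathbb P(Y>y)\le1/y$ and $Y\le U^m$. Integrating the tail gives $p_m\mathrm{Sh}_m(b)=\mathbb EY\le1+m\ln U$. Sum over $m=0,\dots,n$.

**(b)** On the same event, the supremum over $\pi$ is at least $(1-\kappa)^{n-m}(\kappa/\epsilon)^m\Lambda_m$. Taking expectations and letting $\epsilon\to0$ gives the lower bound.

For the upper bound, redefine $\Phi_k$ with $\mathrm{Bin}(k,\kappa)$ in place of $N_k$. For any behavior policy and costs,
$$b\cdot\big(1+\kappa(w(z_i)r_i-V)\big)=(1-\kappa)b+\kappa\int(1-r)\,b_z\,d\mu+\frac{\kappa r_i}{\pi_0(z_i)}b_{z_i}.$$
By property 1, the expectation of $\Phi_{k-1}$ at this function is at most
$$(1-\kappa)\Phi_{k-1}(b)+\kappa\int\Phi_{k-1}(b_z)\,d\mu=\Phi_k(b).$$
Iterate over the $n$ episodes. $\square$

### D.3 Proof of the two certificates (Corollary 3)

For $t\ge0$ with $\lambda t<1$, we have $\mathbb E(1+t)^{N_n}=(1-\lambda t)^{-n}$.

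**(a)** Let $\pi_\alpha$ be the mixture with weights $\alpha$. By the universal portfolio bound [26], $\sup_\alpha\prod_{j\le m}\pi_\alpha(z_j)$ is at most $\binom{m+p-1}{p-1}$ times its average over uniform $\alpha$. That average integrates to one. Hence, by the negative binomial series,
$$\mathrm{Sh}_m(1)\le\binom{m+p-1}{p-1}\le(1+t)^m(1+1/t)^p\qquad\text{for all }t>0.$$
Take $t=p/(\lambda n)$ and use $-n\ln(1-p/n)\le2p$.

**(b)** The loss $-\ln\pi_\theta(a|x)$ is convex in $\theta$, with gradient norm at most $2$. Online gradient descent from $0$ with step $\eta$ therefore has regret at most $\|\theta\|^2/(2\eta)+2\eta m$ [27]. Its iterates $\theta_j$ satisfy
$$e^{-\|\theta\|^2/(2\eta)}\prod_{j\le m}\pi_\theta(z_j)\le e^{2\eta m}\prod_{j\le m}\pi_{\theta_j}(z_j).$$
The last product integrates to one, because $\theta_j$ depends only on earlier demonstrations. In the stated range, $\ln\mathbb Ee^{2\eta N_n}=-n\ln(1-\lambda(e^{2\eta}-1))\le4\eta\lambda n$, which gives (K). $\square$

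## E Proofs of OPL

### E.1 Proof of the suboptimality bound (Proposition 4)

Let $X_i=w_\pi(z_i)r_i$. We have
$$\mathbb E[(1+\lambda X_i)^{-1}]=1+\lambda R(\pi)+\lambda^2\mathcal S_\lambda(\pi).$$
Markov's inequality for $\prod_i(1+\lambda X_i)^{-1}$ gives, with probability at least $1-\delta/2$,
$$\hat R^\lambda_n(\pi)\le R(\pi)+\lambda\mathcal S_\lambda(\pi)+\frac{\ln(2/\delta)}{\lambda n}.$$
Combine this with Theorem 1 at level $\delta/2$, the inequality $\psi_\lambda(x)\le x$, and the definition of $\hat\pi$. $\square$

### E.2 Proof of the reduction (Theorem 5)

Split the log into two halves of equal size, and let $n$ now denote that size. This only changes the constant. Draw the random seed of the imitation algorithm in advance, and regard it as part of the first half.

Call $(C,d)$ *admissible* if $C\ge2$ and $d\ge1$ are powers of two and $\epsilon^2:=Cd\ln C/n\le1/8$. Rounding $C$ and $d$ up to powers of two multiplies $\epsilon^2$ by at most $8$, and suboptimality never exceeds $1$. It therefore suffices to prove the bound for admissible pairs.

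For such a pair, let $L\ge0$ be the largest integer with $2^L\epsilon^2\le1/8$. For $0\le l\le L$ and $j\ge0$, set
$$m_l=2^ld,\qquad\lambda_l=\frac{2^{l/2}\epsilon}{2C},\qquad\gamma_j=\min\Big(1,\frac d{j+1}\Big).$$
These choices give
$$m_L\le\frac n{4C},\qquad\lambda_l\le\frac1{2C},\qquad2^{-L}\le16\epsilon^2,\qquad\frac{d\ln C}{\lambda_ln}=2\epsilon\,2^{-l/2}.\tag{6}$$

**Step 1: the prior.** Scan the first half in order. When $j$ trajectories have been accepted, let $q_j$ be the output of the imitation algorithm on them. Accept the next trajectory $z$ with probability
$$\alpha_j(z)=\frac{\min\big(C,\max(w_{q_j}(z),\gamma_j)\big)}{2C}\in(0,1/2].$$
Stop after $m_L$ acceptances or at the end of the half.

Given the first half, this defines a law $P$ on a finite set of accept/reject strings. The *$l$-th prefix* of a string ends at its $m_l$-th acceptance, or is the whole string if there is no such acceptance. Let $q^{(l)}$ be the current policy at the end of that prefix. For a law $Q$ on strings, let $Q_l$ be the law of the $l$-th prefix, and let $\pi_Q=\mathbb E_Q[q^{(L)}]$.

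**Step 2: the learner.** For a policy $q$, set $u_q(z,c)=-c\min(w_q(z),C)\in[0,C]$. Then $\mathbb E_0u_q\le V(q)$. Define the increments
$$\Delta_0=u_{q^{(0)}},\qquad\Delta_l=u_{q^{(l)}}-u_{q^{(l-1)}}\quad(l\ge1).$$
Each $\Delta_l$ is determined by the $l$-th prefix, and $|\lambda_l\Delta_l|\le1/2$. Write $\Delta_{l,i}$ for its value on episode $i$ of the second half. The score of $Q$ is
$$B_{C,d}(Q)=\sum_{l=0}^L\frac1{\lambda_ln}\Big(\mathbb E_Q\sum_{i=1}^n\ln(1+\lambda_l\Delta_{l,i})-\mathrm{KL}(Q_l\|P_l)-2d\ln C\Big).$$
The learner maximizes this continuous function over $Q$ and over the finitely many admissible pairs. It returns $\hat\pi=\pi_Q$ for the maximizer. If no pair is admissible, it returns $q_0$.

**Step 3: the score is pessimistic.** Let
$$Z_l=\mathbb E_{P_l}\Big[e^{-n\lambda_l\mathbb E_0\Delta_l}\prod_{i=1}^n(1+\lambda_l\Delta_{l,i})\Big].$$
The halves are independent and $1+x\le e^x$, so $\mathbb EZ_l\le1$. Apply (3) at each level, telescope the increments, and use $\ln x\le x$. For every $Q$,
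$$B_{C,d}(Q)\le V(\pi_Q)+\sum_l\frac{\ln(C^{-2d}Z_l)}{\lambda_ln}\le V(\pi_Q)+W,$$
where $W$ is the sum of $C^{-2d}Z_l/(\lambda_ln)$ over all levels and all admissible pairs. By (6),
$$\mathbb EW\le\sum_{C,d}7\,C^{-2d}\sqrt{\frac C{nd\ln C}}\le\frac A{\sqrt n}.$$
Since the learner maximizes the score, every admissible pair and every data-dependent $Q$ satisfy
$$\mathbb E\,V(\hat\pi)\ge\mathbb E\,B_{C,d}(Q)-A/\sqrt n.\tag{7}$$

**Step 4: the run that imitates $\pi$.** Let $\pi$ be $C$-covered and satisfy (2). Let $Q$ be the law of the scan that accepts $z$ with probability $w_\pi(z)/(2C)\le1/2$. It does not depend on the second half.

For the analysis, extend the first half to an infinite sequence. Averaging over it, each episode is accepted independently with probability $1/(2C)$, and the accepted trajectories are independent demonstrations of $\pi$.

By (6) and Chebyshev's inequality, the first $n$ episodes give fewer than $m_L$ acceptances with probability at most $8C/n$. Also $2^{-l}\ge d/m_L\ge4C/n$. Hence
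$$\mathbb E\,\mathbb E_Q\mathrm{Hel}^2(\pi,q^{(l)})\le e_{m_l}(\pi)+16C/n\le5\cdot2^{-l}.\tag{8}$$

We next bound the divergence. Since $w_\pi\le C$, clipping $w_{q_j}$ at $C$ does not increase $(\sqrt{w_\pi}-\sqrt{w_{q_j}})^2$. Flooring it at $\gamma_j$ adds at most $\gamma_j$. The ratio of the two acceptance probabilities is at most $C/\gamma_j$. Lemma 10 therefore gives
$$\mathbb E_0\,\mathrm{kl}\Big(\frac{w_\pi}{2C},\alpha_j\Big)\le\frac{2+\ln(C/\gamma_j)}C\Big(\mathrm{Hel}^2(\pi,q_j)+\gamma_j\Big).$$
Given $q_j$, the infinite scan examines $2C$ episodes on average until its next acceptance. The chain rule then yields
$$\mathbb E\,\mathrm{KL}(Q_l\|P_l)\le2\sum_{j<m_l}\big(2+\ln(C/\gamma_j)\big)\big(e_j(\pi)+\gamma_j\big).$$
In this sum, $e_j(\pi)\le2\gamma_j$ and $\gamma_j\ge2^{-l}$. Moreover, $\sum_{j<m_l}\gamma_j\le d(1+l)$. Thus
$$\mathbb E\,\mathrm{KL}(Q_l\|P_l)\le6d(1+l)(2+\ln C+l)\le24(1+l)^2d\ln C.\tag{9}$$

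**Step 5: the score of this run.** We have $\mathbb E_0u_\pi=V(\pi)$. For every policy $q$,
$$V(\pi)-\mathbb E_0u_q\le\mathrm{TV}(\pi,q)\le\mathrm{Hel}(\pi,q),\qquad\mathbb E_0(u_q-u_\pi)^2\le4C\,\mathrm{Hel}^2(\pi,q).$$
The second inequality uses $|x-y|\le2\sqrt C\,|\sqrt x-\sqrt y|$ on $[0,C]$. By (8) and (6),
$$\mathbb E\,\mathbb E_Q\mathbb E_0u_{q^{(L)}}\ge V(\pi)-9\epsilon,\qquad\mathbb E\,\mathbb E_Q\mathbb E_0\Delta_l^2\le120\,C2^{-l}.$$
For $l=0$, the last bound follows from $\mathbb E_0u_q^2\le C$.

Now use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, together with (9) and (6):
$$\mathbb E\,B_{C,d}(Q)\ge V(\pi)-9\epsilon-\epsilon\sum_{l\ge0}2^{-l/2}\big(60+48(1+l)^2+4\big)\ge V(\pi)-A\epsilon.$$
Since $\epsilon\ge1/\sqrt n$, inequality (7) concludes the proof. $\square$

### E.3 Proofs of optimality and of the linear case (Proposition 6, Corollary 7)

**Proposition 6.** Take $d$ equiprobable contexts, $C$ actions and uniform logging. The algorithm that memorizes its demonstrations has $e_j\le2(1-1/d)^j\le2d/(j+1)$ on deterministic policies.

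Draw a best action $\theta_x$ uniformly and independently for each context $x$. Rewards are Bernoulli, with mean $1/2+\Delta$ at $\theta_x$ and $1/2$ elsewhere, where $\Delta=\frac14\sqrt{Cd\ln C/n}$. The mutual information between $\theta_x$ and the log is at most its value given the other best actions. This in turn is at most
$$\frac n{dC}\,\mathrm{kl}(1/2+\Delta,1/2)\le\frac{4n\Delta^2}{dC}=\frac{\ln C}4.$$
By Fano's inequality, an action drawn from $\hat\pi(\cdot|x)$ differs from $\theta_x$ with probability at least $1-\frac14-\frac{\ln2}{\ln C}\ge\frac14$. The average suboptimality is therefore at least $\Delta/4$. $\square$

**Corollary 7.** We use the compression argument of [28]. Each demonstration imposes finitely many linear constraints: at every step, the demonstrated action must score at least $1$ more than each other action. A multiple of the expert's parameter satisfies the constraints of any finite sample. Return the greedy policy of the feasible parameter of minimum norm, with a fixed rule for ties.

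By the optimality conditions and Carathéodory's theorem, this parameter is determined by at most $p$ constraints. So among $j+1$ demonstrations, at most $p$ change it when removed. By exchangeability, $q_j$ fails to reproduce a fresh demonstration with probability at most $p/(j+1)$. For deterministic policies, $\mathrm{Hel}^2$ is twice this probability. Apply Theorem 5 with $d=2p$. $\square$

### E.4 Proof of the converse (Theorem 8)

Suppose that $\pi_1,\dots,\pi_M$ are $\varepsilon$-separated, with $M\ge2^T$. Set $u_k=w_{\pi_k}/C\in[0,1]$, with $u_k=0$ where $\pi_0=0$. Separation and Jensen's inequality give
$$\mathbb E_0(u_k-u_{k'})^2\ge4\varepsilon^2/C^2\qquad(k\ne k').\tag{10}$$
Put
$$a=\varepsilon^2/C\le1,\qquad\eta=a/2,\qquad\sigma=a^2/6.$$
We construct random costs under which the average suboptimality is at least $a^4/96$.

**Step 1: a prior with nearly independent coins.** Draw $k$ uniformly from $[M]$. Given $k$, draw independent pairs $(z_t,b_t)$, where $z_t$ follows $\pi_0$ and the *coin* $b_t$ is Bernoulli with mean $u_k(z_t)$. Let $\omega_t$ denote the first $t$ pairs. Let $h_t\in[0,\ln2]$ be the conditional entropy of $b_{t+1}$ given $(\omega_t,z_{t+1})$, and let
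$$p(z)=\mathbb E[u_k(z)\mid\omega_t].$$

Given $\omega_t$, compare the law of the next $n$ pairs with the *ideal* law, in which the coins are independent with means $p(z)$ given the trajectories. By exchangeability and the chain rule, the expected KL divergence is $\sum_{i<n}(h_t-h_{t+i})$. Telescoping gives $\sum_{t<T}(h_t-h_{t+i})\le i\ln2$. So for some $t<T$, the expected divergence is at most $n^2\ln2/(2T)$. Fix this $t$ and write $\omega=\omega_t$.

Given $\omega$, draw $k$ and $k'$ independently from the posterior. There are $2^t$ coin strings, so
$$\mathbb P(k=k')\le\mathbb E\max_j\mathbb P(k=j\mid\omega)\le2^t/M\le1/2.$$
Let $f=u_k-p$ and $f'=u_{k'}-p$. Given $\omega$, these functions are independent, identically distributed and pointwise centered. By (10),
$$\mathbb E\,\mathbb E_0f^2=\tfrac12\,\mathbb E\,\mathbb E_0(u_k-u_{k'})^2\ge\varepsilon^2/C^2.\tag{11}$$

**Step 2: the costs.** Let rewards be Bernoulli with mean
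$$r(z)=\frac{1+\sigma g(z)}2,\qquad g=\eta(f+f')-ff'.$$
This is a valid mean because $|g|\le2$. Since $u_k=p+f$, independence and centering give $\mathbb E\,\mathbb E_0[u_kg]=\eta\,\mathbb E\,\mathbb E_0f^2$. By (11),
$$\mathbb E\,V(\pi_k)=\frac12+\frac\sigma2\,C\,\mathbb E\,\mathbb E_0[u_kg]\ge\frac12+\frac\sigma2\cdot\frac{a^2}2.\tag{12}$$

**Step 3: generating the log through coins.** Draw fresh trajectories $\mathbf z=(z_i)_{i\le n}$ from $\pi_0$. Draw independent coins $b_i$ and $b_i'$ with means $u_k(z_i)$ and $u_{k'}(z_i)$. Put $\xi_i=b_i-p(z_i)$ and $\xi_i'=b_i'-p(z_i)$. Then draw independent signs $y_i\in\{-1,1\}$ with means
$$\sigma\big(\eta(\xi_i+\xi_i')-\xi_i\xi_i'\big),$$
and report the rewards $(1+y_i)/2$. Given $(\omega,k,k')$, this is a log with the costs of Step 2.

Run the learner on this log, and let $z^*$ be a fresh trajectory of its output. Then $\mathbb E\,V(\hat\pi)=\frac12+\frac\sigma2\mathbb E\,g(z^*)$.

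Given $(\omega,\mathbf z,b,b')$, the pair $(y,z^*)$ is independent of $(k,k')$. Under the same conditioning, $k$ and $k'$ are independent, and the posterior of each depends only on $\omega$, $\mathbf z$ and its own coins. Define
$$F(s)=\sum_j\mathbb P(k=j\mid\omega,\mathbf z,b=s)\,\big(u_j(z^*)-p(z^*)\big)\in[-1,1],$$
with $F(s)=0$ for impossible strings $s$. The same function serves for $k'$, so
$$\mathbb E\,g(z^*)=\mathbb E\big[\eta\big(F(b)+F(b')\big)-F(b)F(b')\big].\tag{13}$$

Now replace the law of both coin strings by the ideal law. Keep the function $F$ and the rules that generate $y$ and $z^*$. The two strings are independent given $(\omega,\mathbf z)$, so their divergences add. By Step 1 and Pinsker's inequality, the joint law moves by at most $\sqrt{n^2\ln2/(2T)}\le0.6\,n/\sqrt T$ in total variation. The integrand in (13) lies in $[-2,2]$, so its expectation moves by at most
$$2.4\,n/\sqrt T\le a^2/16.\tag{14}$$

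**Step 4: the learner cannot separate the two policies.** Work under the ideal law, and condition on $(\omega,\mathbf z,y,z^*)$. The function $F$ is now fixed. The trajectory $z^*$ carries no further information about the coins. The pairs $(b_i,b_i')$ are therefore independent, with symmetric densities
$$1+y_i\sigma\big(\eta(\xi_i+\xi_i')-\xi_i\xi_i'\big)$$
with respect to two independent Bernoulli variables of mean $p_i=p(z_i)$.

Let $v_i=p_i(1-p_i)\le1/4$. Under this conditional law, $\mathbb E\xi_i=y_i\sigma\eta v_i$ and $\mathbb E\xi_i\xi_i'=-y_i\sigma v_i^2$. Hence
$$|\mathrm{Cov}(b_i,b_i')|\le\sigma v_i^2(1+\sigma\eta^2),$$
$$\mathrm{Var}(b_i)=\mathrm{Var}(b_i')=v_i\big(1+y_i\sigma\eta(1-p_i)\big)\big(1-y_i\sigma\eta p_i\big)\ge v_i(1-\sigma\eta).$$
Since $\sigma\le1/6$ and $\eta\le1/2$, Lemma 11 applies with $\rho=3\sigma/8=a^2/16$.

Let $\bar F$ be the common conditional mean of $F(b)$ and $F(b')$. The conditional mean of the integrand in (13) is at most
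$$2\eta\bar F-\bar F^2+\frac{a^2}{16}\le\eta^2+\frac{a^2}{16}=\frac{5a^2}{16}.$$
Adding (14) gives $\mathbb E\,g(z^*)\le3a^2/8$ under the true law. With (12),
$$\mathbb E\big[V(\pi_k)-V(\hat\pi)\big]\ge\frac\sigma2\cdot\frac{a^2}8=\frac{a^4}{96}=\frac{\varepsilon^8}{96\,C^4}.$$
This contradicts the assumption on the learner. $\square$

### E.5 Proof of the equivalence (Theorem 9)

**First inequality.** Suppose that an algorithm has error at most $\beta$ with $m$ demonstrations. Let it ignore further demonstrations, and return any policy when it has fewer than $m$. For $n\ge C$, condition (2) then holds on all of $\Pi$ with $d=2m+2\beta n/C$. Theorem 5 bounds the suboptimality by
$$A\sqrt{(Cm/n+\beta)\ln C}.$$
Take $\beta$ to be a small multiple of $\varepsilon^2/\ln C$, and $n$ a large multiple of $mC\ln C/\varepsilon^2$.

**Second inequality.** Assume $D(\gamma)<\infty$, and first fix the dynamics. A maximal $\gamma$-separated subset of $\Pi$ is a $\gamma$-cover with at most $e^{D(\gamma)}$ elements. Replace each element $q$ by $\tilde q=(1-\gamma)q+\gamma\pi_0$.

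If $q$ is the element closest to $\pi$, then $\pi\le(C/\gamma)\tilde q$ and $\mathrm{Hel}^2(\pi,\tilde q)\le2\,\mathrm{TV}(\pi,\tilde q)\le4\gamma$. Integrating Lemma 10 gives
$$\mathrm{KL}(\pi\|\tilde q)\le4\gamma\big(2+\ln(C/\gamma)\big)\le\varepsilon/2.$$
Put a uniform prior on the policies $\tilde q$, and let $\hat q_j$ be the posterior mixture after $j-1$ demonstrations. The product $\prod_j\hat q_j(z_j)$ is at least $e^{-D(\gamma)}\prod_j\tilde q(z_j)$. By the chain rule,
$$\sum_{j=1}^m\mathbb E\,\mathrm{KL}(\pi\|\hat q_j)\le D(\gamma)+m\varepsilon/2.\tag{15}$$
Return $\hat q_J$ with $J$ uniform on $[m]$. Since $\mathrm{Hel}^2\le\mathrm{KL}$, its error is at most $\varepsilon$ once $m\ge2D(\gamma)/\varepsilon$.

Now let $H=1$, with an unknown context distribution. Draw $J$ uniformly from $[m]$, and define the output at a context $x$ as follows.

1. Replace the $J$-th demonstrated context by $x$.
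2. Build the cover for the empirical distribution of the resulting $m$ contexts, greedily along a fixed enumeration of $\Pi$.
3. Predict at $x$ with the posterior mixture based on the first $J-1$ demonstrations.

The original $J$-th demonstration is not used. So the error at a fresh context has the same law as the error at position $J$ of the original sample. Conditionally on the $m$ contexts, the cover is fixed. The chain rule again gives (15), with the $j$-th divergence evaluated at the $j$-th context. The same bound follows.

**Third inequality.** Apply Theorem 8 to each dynamics in $\mathfrak M$. $\square$
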